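# Control Questions in Crowdsourcing: How Many Does a General Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Control questions help to calibrate crowd workers, but they use up answers that could go to the items of interest. For Gaussian workers who differ only in bias, Liu, Steyvers and Ihler (2013) showed that joint maximum likelihood works best with about $\ell/\sqrt n$ control questions per worker, where $\ell$ is the budget of a worker and $n$ is the number of target items. For other models they conjectured the rule $\ell\sqrt{a/n}$, with a constant $a$ to be found by simulation. We prove this conjecture for regular models that are identifiable up to a group of symmetries, and we compute $a$ from that group. We also prove that the resulting error is optimal among all estimators and non-adaptive assignments, with enough precision to capture the cost of the control questions. When workers have unknown biases and unknown variances, the constant is $a=1$, whereas earlier simulations suggested $a\approx3$.

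## 1 Introduction

A requester who collects numerical judgments from a crowd rarely knows how each worker turns the truth into an answer. Workers may be biased, may be noisy, or may use the response scale differently. Hiding some items with known answers among the tasks helps to reveal these traits. Under a fixed budget, however, every such control item displaces a target item.

Liu, Steyvers and Ihler (2013), henceforth LSI, analyzed this trade-off. Their Theorem 3.4 concerns the joint maximum likelihood estimator in the Gaussian *bias-only* model, on a random regular assignment with as many workers as targets. It gives an optimum of about $\ell/\sqrt n$ controls per worker. For general models they observed the trend $\ell\sqrt{a/n}$ in experiments, and left both its proof and the value of $a$ open. Liu, Ihler and Fisher (2015) later studied the related question of which items should receive expert labels.

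The bias-only model is linear, and much is known about it. Its square-root rule has a classical counterpart in the comparison of treatments with a control (Dunnett, 1955, Majumdar and Notz, 1983, Hedayat and Majumdar, 1985). Its variance on general graphs is studied by Jochmans and Weidner (2019). For nonlinear two-way models, there are bias expansions for common parameters (Fernández-Val and Weidner, 2016), and normal limits for individual parameters in Rasch and factor models (e.g., Chen et al., 2023, Peng et al., 2025, Cui and Xu, 2026). Boumal et al. (2014) give Cramér–Rao bounds for a graph problem in which anchors remove a symmetry. These nonlinear results do not locate the optimal number of controls. Near the optimum, the controls change the mean square error only by a relative amount of order $n^{-1/2}$, so one needs the risk itself beyond first order.

This paper provides that expansion and a matching lower bound. With $m$ workers and $m\asymp n$, the best achievable error is
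$$
\frac{\bar\sigma^2(\sqrt n+\sqrt a)^2}{m\ell}\big(1+O(1/\ell)\big),
$$
and the joint estimator attains it with about $\ell\sqrt{a/n}$ controls per worker. Both $\bar\sigma^2$ and $a$ are explicit. The log-likelihood need not be concave, and $\ell$ may grow arbitrarily slowly with $n$. In Gaussian models, $a$ is the dimension of the symmetry group, regardless of how many parameters a worker has.

## 2 Background

There are $n$ target items with unknown labels $\mu_i$, a pool of control items with known labels, and $m$ workers with unknown parameters $\nu_j$. Labels and worker parameters may be vectors. As in the general setting of LSI, labels are drawn from a prior $Q_\mu$ and worker parameters from a prior $Q_\nu$, all independently. Control labels also follow $Q_\mu$. Given these values, the answers $x_{ij}\sim p(\cdot|\mu_i,\nu_j)$ are independent.

A *design* specifies who answers what. Unless stated otherwise, it is fixed independently of all labels and parameters. Let $r_i$ be the number of answers on target $i$, let $N=\sum_i r_i$, and let $K$ be the number of control answers. If each worker answers $k$ controls and $\ell-k$ targets, then $K=mk$ and $N=m(\ell-k)$. We write $s=n+m$ and
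$$
\mathrm{MSE}=\frac1n\sum_i\mathbb E|\hat\mu_i-\mu_i|^2 .
$$

Targets and workers are the *vertices* of the assignment graph $\mathcal G_t$, whose edges are the target answers. The true parameter of vertex $v$ is $\theta_v$, and $\theta$ collects all of them.

**Gaussian Models.** In the *bias-variance* model, $x_{ij}\sim\mathcal N(\mu_i+b_j,\sigma_j^2)$. The *bias-only* model fixes a common $\sigma_j$, and the *variance-only* model fixes $b_j=0$.

**Joint Estimator.** Put $f=\log p$. Let $L=L_{\mathcal T}+L_{\mathcal C}$ be the log-likelihood of the target and control answers, with the control labels set to their known values. The joint estimator $\hat\theta$ is any measurable global maximizer of $L$ over $\Theta_\mu^n\times\Theta_\nu^m$, where $\Theta_\mu$ and $\Theta_\nu$ are fixed compact convex sets. It does not use the priors.

### 2.1 Models With Symmetries

We make three assumptions, which Section 4 verifies for five models. Below, $(x,\mu,\nu)$ denotes a generic answer together with its parameters.

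**(A1) Regularity.** The function $f$ is $C^3$ in $(\mu,\nu)$ on a product of open sets $O_\mu\supset\Theta_\mu$ and $O_\nu\supset\Theta_\nu$. On $\Theta_\mu\times\Theta_\nu$, it and its derivatives of order at most three are bounded by some $F(x)\ge1$, where $\int F^t\sup_{\Theta_\mu\times\Theta_\nu}p\,dx<\infty$ for every $t$. The priors have $C^1$ densities on the whole space, with finite Fisher information. Their supports $S_\mu,S_\nu$ lie in the interiors of $\Theta_\mu,\Theta_\nu$.

**(A2) Symmetry.** A Lie group $\Gamma$ of dimension $q\ge0$ acts smoothly on $O_\mu$ and on $O_\nu$, and $p(\cdot|g\mu,g\nu)=p(\cdot|\mu,\nu)$ for all $g\in\Gamma$. Let the $q$ columns of $U(\mu)$ and $W(\nu)$ be the infinitesimal generators of the two actions. The columns of $U$ are linearly independent as functions on $S_\mu$.

For example, the bias-variance model is invariant under $(\mu,b)\mapsto(\mu+t,b-t)$, so $q=1$ and $U=1$. Differentiating the invariance gives the identity
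$$
U(\mu)^T\nabla_\mu f+W(\nu)^T\nabla_\nu f=0. \tag{1}
$$

Let $I(\mu,\nu)$ be the Fisher information matrix of one answer. Put $H_\mu(\mu)=\mathbb E_\nu I_{\mu\mu}(\mu,\nu)$ and $H_\nu(\nu)=\mathbb E_\mu I_{\nu\nu}(\mu,\nu)$. The last assumption says that $\Gamma$ is the only ambiguity in the model.

**(A3) Identifiability.**

- (a) $H_\mu$ and $H_\nu$ are positive definite on the supports. If $\mu\in S_\mu$, $\mu'\in O_\mu$ and $p(\cdot|\mu',\nu)=p(\cdot|\mu,\nu)$ for $Q_\nu$-almost every $\nu$, then $\mu'=\mu$. The same holds with items and workers exchanged.
- (b) Let $(\mu,\mu')\in\Theta_\mu^2$ and $(\nu,\nu')\in\Theta_\nu^2$ be independent random pairs with $\mu\sim Q_\mu$ and $\nu\sim Q_\nu$. If $p(\cdot|\mu',\nu')=p(\cdot|\mu,\nu)$ almost surely, then $(\mu',\nu')=(g\mu,g\nu)$ almost surely for some fixed $g\in\Gamma$.
- (c) If continuous functions $u,w$ satisfy $u(\mu)^T\nabla_\mu f+w(\nu)^T\nabla_\nu f=0$ almost surely, then $(u,w)=(Ut,Wt)$ on the supports for some $t\in\mathbb R^q$.

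Our results are stated in terms of
$$
G=\mathbb E[U^TH_\mu U],\qquad \bar\sigma^2=\mathbb E\,\mathrm{tr}(H_\mu^{-1}),\qquad a=\frac{\mathbb E\,\mathrm{tr}(UG^{-1}U^T)}{\bar\sigma^2}. \tag{2}
$$
The matrix $G$ is positive definite, and by (1) it equals $\mathbb E[W^TH_\nu W]$. When $q=0$, all terms involving $G$ are absent and $a=0$.

At a vertex $v$, we write $H_v$ for $H_\mu(\theta_v)$ or $H_\nu(\theta_v)$, and $V_v$ for $U(\theta_v)$ or $W(\theta_v)$.

## 3 How many control items does a model need?

We first bound the error of every estimator from below, then compute the error of the joint estimator, and finally optimize over $k$.

### 3.1 A Lower Bound for All Estimators

Let $Z_v=\nabla_vL(\theta)$ be the score at vertex $v$, and put $\phi=W^T\nabla_\nu f$. By (1), the target answers cancel from the score in the direction of the symmetry:
$$
Z_0:=\sum_vV_v^TZ_v=\sum_{\text{control answers }e}\phi_e .
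$$
For real numbers $\alpha_i$ and $\beta$, define
$$
\zeta_i=\alpha_iH_i^{-1}Z_i+\beta\,U(\mu_i)G^{-1}Z_0. \tag{3}
$$
The first term represents the noise in the answers on item $i$. The second represents an error that moves all items together. The next lemma applies the weighted van Trees argument of Gill and Levit (1995) to this choice.

**Lemma 3.1.** *There is a constant $c>0$, depending only on the model and priors, with the following property. For every design and all $\alpha_i,\beta$, there is a function $\xi_i$ of $\theta$ such that every estimator with finite MSE satisfies*
$$
\mathbb E\langle\hat\mu_i-\mu_i,\ \zeta_i+\xi_i\rangle=\bar\sigma^2(\alpha_i+a\beta). \tag{4}
$$
*Moreover,*
$$
\mathbb E|\zeta_i|^2=\bar\sigma^2(\alpha_i^2r_i+a\beta^2K),\qquad \mathbb E\langle\zeta_i,\xi_i\rangle=0,\qquad \mathbb E|\xi_i|^2\le c\bar\sigma^2(\alpha_i^2+a\beta^2s). \tag{5}
$$

*Proof.* Write $\zeta_i=C_i\nabla L(\theta)$, where $C_i$ has blocks
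$$
C_{iv}=\alpha_i\mathbf 1_{\{v=i\}}H_i^{-1}+\beta U(\mu_i)G^{-1}V_v^T .
$$
Let $\Lambda$ be the prior density of $\theta$, and set $\xi_i=\Lambda^{-1}\mathrm{div}(\Lambda C_i)$, taking the divergence of each row. For fixed data,
$$
\Lambda e^L(\zeta_i+\xi_i)=\mathrm{div}(\Lambda e^LC_i),
$$
and the field on the right is $C^1$ with compact support. Integrate by parts in $\theta$, on which $\hat\mu_i$ does not depend, and then integrate over the data. The left side of (4) becomes $\mathbb E\,\mathrm{tr}\,C_{ii}=\bar\sigma^2(\alpha_i+a\beta)$.

Given all parameters and labels, the scores of different answers are independent and centered. Hence $\mathbb E\langle\zeta_i,\xi_i\rangle=0$, and the two terms of (3) are orthogonal. Also $\mathbb E[Z_iZ_i^T|\mu_i]=r_iH_i$ and $\mathbb E[Z_0Z_0^T|\mu_i]=KG$. This gives $\mathbb E|\zeta_i|^2$.

Finally, let $\Lambda_v$ be the prior density of $\theta_v$. The product rule gives
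$$
\xi_i=\alpha_i\frac{\mathrm{div}(\Lambda_iH_i^{-1})}{\Lambda_i}+\beta\Big[U(\mu_i)G^{-1}\sum_v\frac{\mathrm{div}(\Lambda_vV_v^T)}{\Lambda_v}+O(1)\Big].
$$
Each fraction has finite variance by (A1), and the $s$ summands are independent and centered. The bracket is absent if $q=0$, and otherwise $a>0$. This proves the last bound in (5). $\square$

**Theorem 3.2.** *(i). Under (A1)–(A3), every design and every estimator, even one that knows the priors, satisfy*
$$
\mathrm{MSE}\ \ge\ \bar\sigma^2\Big(\frac{n}{N+cn}+\frac{a}{K+cs}\Big)\ \ge\ \frac{\bar\sigma^2(\sqrt n+\sqrt a)^2}{N+K+2cs}. \tag{6}
$$

*(ii). In the three Gaussian models, the last bound, with $m\ell$ in place of $N+K$, also holds for every adaptive protocol that asks each worker at most $\ell$ questions.*

*Proof.* (i). Expand $\mathbb E|\hat\mu_i-\mu_i-\zeta_i-\xi_i|^2\ge0$ using Lemma 3.1:
$$
\mathbb E|\hat\mu_i-\mu_i|^2\ge\bar\sigma^2\big[2\alpha_i-\alpha_i^2(r_i+c)+2a\beta-a\beta^2(K+cs)\big].
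$$
Take $\alpha_i=1/(r_i+c)$ and $\beta=1/(K+cs)$, and average over $i$. Jensen's inequality gives the first bound, and Cauchy–Schwarz gives the second.

(ii). The density of the transcript is $e^L$ times factors free of $\theta$, so (4) and the bound on $\xi_i$ are unchanged. Given $\theta$, the scores of successive answers are martingale differences. In these models $H_\mu=\mathbb E\sigma_j^{-2}=\bar\sigma^{-2}$ is constant, and $U=1$ when $q=1$.

Therefore (5) holds if we redefine $r_i$ as $\bar\sigma^2\,\mathbb E\sum\sigma_j^{-2}$, summed over the answers on target $i$, and redefine $K$ in the same way over the control answers. These numbers add up to at most $\bar\sigma^2\ell\sum_j\mathbb E\sigma_j^{-2}=m\ell$. The argument for (i) now applies. $\square$

### 3.2 Accuracy of the Joint Estimator

Let $d$ be the minimum degree of $\mathcal G_t$. Let $\lambda$ be the second singular value of its degree-normalized biadjacency matrix, so that $\lambda^2$ is the $\lambda_2$ of LSI. For a fixed $\epsilon\in(0,1/2]$, call a design *$\epsilon$-admissible* if:

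- each worker answers $k$ distinct controls and $\ell-k$ distinct targets, with $1\le k\le\ell/2$;
- $r_i\ge\epsilon N/n$ for every $i$, and $\ell\le d^{1/\epsilon}/\epsilon$;
- $\lambda\le d^{-\epsilon}/\epsilon$;
- no control item is used more than $K/(\epsilon d)$ times.

Random regular assignments meet the spectral condition. For $m=n$ and $d\le n/2$, a uniform $d$-regular bipartite graph has $\lambda=O(d^{-1/2})$ with probability tending to one (Zhu, 2023, Corollary 1.2, Tikhomirov and Youssef, 2019, Theorem B). Taking complements covers larger $d$. The same bound holds for uniform biregular graphs with $d\le\frac12\min(m,n)^{2/3}$ (Zhu, 2023, Theorem 1.1).

The last condition holds for an evenly used pool of at least $d$ control items. It can be dropped in the three Gaussian models, where a control answer enters only through its difference from the known label.

From now on, constants depend only on the model, the parameter sets, the priors and $\epsilon$.

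**Theorem 3.3.** *Under (A1)–(A3), the joint estimator on any $\epsilon$-admissible design satisfies*
$$
\mathrm{MSE}=\bar\sigma^2\Big(\frac1n\sum_i\frac1{r_i}+\frac a{mk}\Big)+O\Big(\frac1{d^2}+\frac{\sqrt{as}}{d\,mk}\Big). \tag{7}
$$

*Proof.* Take $\alpha_i=1/r_i$ and $\beta=1/K$ in (3), and put $R_i=\hat\mu_i-\mu_i-\zeta_i$. The Appendix proves that
$$
\frac1n\sum_i\mathbb E|R_i|^2=O(d^{-2}). \tag{8}
$$
With these coefficients, the right side of (4) equals $\mathbb E|\zeta_i|^2$. Hence (4) says that $\mathbb E\langle R_i,\zeta_i\rangle=-\mathbb E\langle R_i,\xi_i\rangle$, and so
$$
\mathbb E|\hat\mu_i-\mu_i|^2=\bar\sigma^2\Big(\frac1{r_i}+\frac aK\Big)+\mathbb E|R_i|^2-2\,\mathbb E\langle R_i,\xi_i\rangle .
$$
Average over $i$, and bound the last term by Cauchy–Schwarz, (5) and (8). $\square$

**Remarks.** (i). On a regular graph with $m=n$, equation (7) reads
$$
\mathrm{MSE}=\frac{\bar\sigma^2}{\ell-k}\Big[1+\frac{a\ell}{nk}+O\Big(\frac1\ell+\frac1{k\sqrt n}\Big)\Big].
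$$
This is the counterpart, for general models, of equation (10) of LSI.

(ii). Bounding $\mathbb E\langle R_i,\zeta_i\rangle$ directly would leave an error of order $d^{-3/2}$, which hides the effect of the controls. Identity (4) replaces $\zeta_i$ by the smaller $\xi_i$. This is in the spirit of the principle that first-order efficiency implies second-order efficiency (Bickel et al., 1981).

### 3.3 Optimal $k$

Put
$$
k_0=\max\{1,\lceil\ell\sqrt{a/n}\rceil\},\qquad d_0=\min\{\ell,\ m\ell/n\},\qquad\chi=\max\{m/n,\ n/m\}.
$$

**Theorem 3.4.** *Assume (A1)–(A3). Use the joint estimator on an $\epsilon$-admissible design with $k=k_0$, in which the $r_i$ differ by at most one.*

*(i). Its MSE, and the infimum of the MSE over all estimators and all designs with $m\ell$ answers, are both equal to*
$$
\frac{\bar\sigma^2(\sqrt n+\sqrt a)^2}{m\ell}+O(d_0^{-2}). \tag{9}
$$

*(ii). Suppose that some estimator does at least as well on some design with $k$ controls and $\ell-k$ targets per worker. Then*
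$$
k=\ell\sqrt{a/n}+O\big(\chi+\sqrt{\chi k_0}\big). \tag{10}
$$
*In particular, (10) holds for the optimal $k^*$ of the joint estimator. If $a>0$ and $\ell/(\chi\sqrt n)\to\infty$, then $k^*\sim\ell\sqrt{a/n}$.*

*Proof.* (i). Let $B=m\ell$. Admissibility gives $\ell\le2n$, $d\ge d_0/4$ and $s\le2B$. Also $ns/B^2\le2d_0^{-2}$. By the choice of $k_0$,
$$
\frac1n\sum_i\frac1{r_i}=\frac{n+\sqrt{an}}B+O(d_0^{-2}),\qquad \frac a{mk_0}\le\frac{\sqrt{an}}B,\qquad\frac{\sqrt{as}}{d\,mk_0}\le\frac{\sqrt{ns}}{dB}=O(d_0^{-2}).
$$
So (7) is at most (9). The lower bound (6) differs from the main term of (9) by $O(ns/B^2)$, which proves (i).

(ii). Put $X=m(\ell-k)+cn$ and $Y=mk+cs$. Their sum $B'=B+c(n+s)$ does not depend on $k$. With $Y_0=\sqrt a\,B'/(\sqrt n+\sqrt a)$, we have the identity
$$
\frac nX+\frac aY=\frac{(\sqrt n+\sqrt a)^2}{B'}\Big[1+\frac{(Y-Y_0)^2}{XY}\Big].
$$
Comparing the first bound in (6) with (9) gives
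$$
(Y-Y_0)^2=O\big(YB^2/(nd_0^2)\big)=O(Ym\chi).
$$
Hence $|Y-Y_0|=O(m\chi+\sqrt{m\chi Y_0})$. Now divide by $m$, and use $Y/m=k+O(\chi)$ and $Y_0/m=\ell\sqrt{a/n}+O(\chi)$. $\square$

**Remarks.** (i). Suppose $m\asymp n$ and $a>0$. The need for calibration raises the error by a fraction of about $2\sqrt{a/n}$, while the relative remainder in (9) is $O(1/\ell)$. The remainder is negligible whenever $\ell\gg\sqrt n$, which is the whole range in which the recommended $k$ grows.

(ii). If $m\asymp n$ and either $a=0$ or $\ell=O(\sqrt n)$, then (10) shows that $k^*$ is bounded. It does not identify the best integer in that range.

## 4 Examples

Suppose that $\mu$ is scalar and $H_\mu$ is constant. Then $G=H_\mu\mathbb E[U^TU]$, and (2) gives $a=q$. This covers the first four rows below.

| Model | Law of $x_{ij}$ | Action of $\Gamma$ on $\mu$ | $\bar\sigma^2$ | $a$ |
|---|---|---|---|---|
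| variance-only | $\mathcal N(\mu_i,\sigma_j^2)$ | trivial | $1/\mathbb E\sigma^{-2}$ | $0$ |
| bias-only | $\mathcal N(\mu_i+b_j,\sigma^2)$ | $\mu+t$ | $\sigma^2$ | $1$ |
| bias-variance | $\mathcal N(\mu_i+b_j,\sigma_j^2)$ | $\mu+t$ | $1/\mathbb E\sigma^{-2}$ | $1$ |
| affine | $\mathcal N(\kappa_j\mu_i+b_j,\sigma_j^2)$ | $t_1+t_2\mu$, $t_2>0$ | $1/\mathbb E[\kappa^2\sigma^{-2}]$ | $2$ |
| Rasch | Bernoulli, log-odds $\mu_i+b_j$ | $\mu+t$ | $\mathbb EH_\mu^{-1}$ | $1/(\mathbb EH_\mu\,\mathbb EH_\mu^{-1})$ |

**Checking the Assumptions.** Take any priors as in (A1), with $\sigma$ and $\kappa$ positive on $\Theta_\nu$. The envelope $F(x)=C(1+x^2)$ works in every row.

In the affine model, $\Gamma$ sends $(\kappa,b,\sigma)$ to $(\kappa/t_2,\ b-\kappa t_1/t_2,\ \sigma)$, which gives (A2). Condition (A3a) holds because $\kappa>0$ and $\mu$ is not constant.

For (A3b), equality of the laws means $\sigma'=\sigma$ and $\kappa'\mu'+b'=\kappa\mu+b$. Fixing a typical pair $(\nu,\nu')$ shows that $\mu'=t_1+t_2\mu$ almost surely, with $t_2>0$. Comparing coefficients then gives $\nu'=g\nu$.

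For (A3c), the hypothesis means $w_\sigma=0$ and $\kappa u(\mu)+w_\kappa(\nu)\mu+w_b(\nu)=0$. So $u$ is affine and determines $w$, as required. The other rows follow from the same argument with the absent parameters held fixed.

**Unknown Variances.** LSI found $a=3$ for the two-stage estimator in the bias-variance model, and their simulations suggested $a\approx3$ for the joint estimator too. Theorem 3.4 shows that the limiting constant for the joint estimator is $1$, for all priors satisfying (A1). Disagreement on the targets already reveals the variances, so the controls are needed only for the common shift. Their simulations used finite sizes and variances not bounded away from zero, so they do not contradict this result.

**Dependence on the Priors.** In the Rasch model, $H_\mu$ is analytic and not constant. Hence $a<1$ by Cauchy–Schwarz, and its value depends on both priors.

## 5 Conclusion

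For regular models, the optimal number of control items per worker follows the rule $\ell\sqrt{a/n}$, with $a$ given by (2). No other estimator or non-adaptive assignment improves on the resulting error beyond the remainder in (9). In the three Gaussian models of LSI, adaptive assignment does not improve on it either.

Unlike the bias-only analysis of LSI, ours averages over smooth, compactly supported priors and constrains the estimator to compact sets. It concerns the global maximizer of a correctly specified likelihood. Computing that maximizer in nonconcave models, and choosing $k$ under misspecification, are not addressed here.

## Appendix: Proof of (8)

The left side of (8) is bounded. It therefore suffices to prove (8) along an arbitrary sequence of $\epsilon$-admissible designs with $d\to\infty$ and $K/N\to\omega\in[0,1]$. Limits refer to this sequence, and constants may depend on it.

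We construct an approximate solution $\tilde\theta$ of the likelihood equations, show that $\hat\theta$ is consistent, and then show that the two are close.

**Notation.** Let $d_v$ be the degree of $v$ in $\mathcal G_t$, and let $D_v\le2d_v$ count all answers at $v$, including controls. Put $\pi_v=d_v/N$ and $\|y\|^2=\sum_v\pi_v|y_v|^2$. Each side of the graph has $\pi$-mass one, and each worker has mass $1/m$.

Let $(Py)_v$ be the average of $y$ over the neighbors of $v$, and let $(\Pi y)_v$ be its $\pi$-average over the opposite side. Then
$$
\|Py-\Pi y\|\le\lambda\|y\|. \tag{11}
$$
We will use $d\le m\le K$, $N\ge sd/2$ and $N/K\le\ell$. A subscript $e$ or $vw$ means evaluation at that answer. Derivatives are taken at $\theta$ unless indicated.

**Moment Bounds.** Write $O_*$ for a bound that holds in $L^t$ for every finite $t$. A sum of $D$ independent centered variables with bounded moments of all orders is $O_*(\sqrt D)$.

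If $\psi(x,\mu,\nu)$ is bounded by a multiple of a power of $F$, then its average over all control answers, or over all target answers, is
$$
\mathbb E\psi+O_*(d^{-1/2}). \tag{12}
$$
Indeed, the control answers form a bipartite graph with $K$ edges and maximum degree at most $K/(\epsilon d)$. By König's edge-coloring theorem, it splits into at most that many matchings. Terms within a matching are independent. Minkowski's inequality and Cauchy–Schwarz then bound the centered sum by $O_*(K/\sqrt d)$. The target graph has maximum degree at most $N/d$ and is treated in the same way.

### A.1 An Approximate Solution

For a parameter vector $\theta'$, define
$$
\Psi_v(\theta')=\frac{\nabla_vL(\theta')}{d_v},\qquad\Phi(\theta')=\frac1K\sum_{\text{control }e}\phi_e(\theta').
$$
Identity (1) gives
$$
\Phi(\theta')=\frac NK\sum_v\pi_vV_v(\theta')^T\Psi_v(\theta'). \tag{13}
$$
Put
$$
y_v=(D_vH_v)^{-1}Z_v=O_*(D_v^{-1/2}),\qquad\tau=G^{-1}\Phi(\theta)=O_*(K^{-1/2}),\qquad\zeta_v=y_v+V_v\tau .
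$$
For targets, this agrees with the $\zeta_i$ used in (8). Let $\tilde\theta_v$ be the projection of $\theta_v+\zeta_v$ onto $\Theta_\mu$ or $\Theta_\nu$. The supports are interior, so projection moves the point by $O(|\zeta_v|^2)$. Thus
$$
\tilde\theta_v=\theta_v+\zeta_v+O_*(1/d). \tag{14}
$$

**Lemma A.1.** $\mathbb E\|\Psi(\tilde\theta)\|^2+\mathbb E|\Phi(\tilde\theta)|^2=O(d^{-2})$.

*Proof.* By Taylor's theorem and (14),
$$
d_v\Psi_v(\tilde\theta)=(\nabla^2_{vv}L+D_vH_v)y_v+\sum_{w\sim v}\nabla^2_{vw}f_{vw}\,y_w+\Big(\sum_w\nabla^2_{vw}L\,V_w\Big)\tau+O_*(d_v/d).
$$
We show that each of the first three terms is $O(d_v/d)$ in $L^2$.

In the first term, the matrix is a sum of $D_v$ terms that are independent and centered given $\theta_v$. So this term is $O_*(1)$.

In the second term, remove from each $y_w$ the contribution of the answer $x_{vw}$. The removed parts total $O_*(d_v/d)$. Now condition on all parameters and labels, and on the answers at $v$. The remaining parts of the $y_w$ use disjoint sets of answers, so they are independent and centered, with variance $O(1/d)$. Their contribution is $O(\sqrt{d_v/d})$ in $L^2$.

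In the third term, each target answer contributes $\nabla^2_{vv}f_{vw}V_v+\nabla^2_{vw}f_{vw}V_w$ to the matrix. This is centered given $\theta$, because $I$ annihilates the stacked matrix $(U;W)$ by (1). The control answers of a worker contribute $O_*(k)$. Since $k/\sqrt K=\sqrt{k/m}\le\sqrt{d_v/d}$ for a worker, the third term is $O_*(\sqrt{d_v/d})$.

Next, use $\Phi(\theta)=G\tau$ and let $T_j$ be the sum of $\nabla_\nu\phi_e$ over the control answers of worker $j$. Then
$$
\Phi(\tilde\theta)=\Big(G+\frac1K\sum_jT_jV_j\Big)\tau+\frac1K\sum_jT_jy_j+O_*(1/d).
$$
We have $\mathbb E[(\nabla_\nu\phi)W]=-G$, because the derivative of $W$ multiplies a centered score. So the first term is $O_*(1/d)$ by (12).

Given all parameters and labels, the variables $T_jy_j$ are independent, with second moment $O(k^2/\ell)$. Their means are $O(k/\ell)$, since only products of two factors from the same answer contribute. The second term is therefore $O(1/\ell+1/\sqrt{m\ell})=O(1/d)$ in $L^2$. $\square$

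### A.2 A Good Event

Put $A=8/\epsilon$ and $\eta=\epsilon/20$. Call an answer *large* if $F_e>d^\eta$. The *test functions* are:

- $F^4$, and the entries of $\nabla^2f$ and $(\nabla_\nu\phi)W$;
- the continuous functions of $(\mu,\nu)$;
- the functions $f(x;h(\mu),h'(\nu))$, for continuous maps $h:S_\mu\to\Theta_\mu$ and $h':S_\nu\to\Theta_\nu$.

**Lemma A.2.** *There are events $\Omega$ with $\mathbb P(\Omega^c)=O(d^{-2})$ such that the following hold along every sequence of outcomes in $\Omega$.*

*(a) There are $O(Nd^{-A})$ large answers. There is a vertex set $\mathcal X$ with $\pi(\mathcal X)=O(d^{-A})$, outside which $\tilde\theta_v-\theta_v\to0$ uniformly.*

*(b) For each test function $\psi$, its averages over the target answers and over the control answers tend to $\mathbb E\psi$. Uniformly in $v\notin\mathcal X$, the sums of $\psi_e-\mathbb E[\psi_e|\theta_v]$ over the target answers at $v$, and over the control answers at $v$, are $o(d_v)$. These limits are uniform over compact sets of pairs $(h,h')$.*

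*(c) Each of $L_{\mathcal T}(\theta')$ and $L_{\mathcal C}(\theta')$ is within $o(N)$ of its expectation given the true parameters and labels, uniformly over feasible $\theta'$.*

*(d) Let $M_{vw}$ be $\nabla^2_{vw}f_{vw}\mathbf 1\{F_{vw}\le d^\eta\}$ minus its expectation given $\theta$. The operator $(My)_v=d_v^{-1}\sum_{w\sim v}M_{vw}y_w$ has norm $o(1)$.*

*Proof.* Part (a) follows from the moment bounds and Markov's inequality.

For (b), fix $\psi$. Each normalized deviation in (b) is $O_*(d^{-1/2})$, so it exceeds $d^{-1/4}$ with probability $O(d^{-t})$ for every $t$. By Markov's inequality, the vertices where this happens have mass at most $d^{-A-1}$, except with probability $O(d^{-3})$.

Take a countable family of test functions containing the first group and dense subsets of the continuous functions and of the pairs $(h,h')$. Impose the preceding bounds on an initial segment of this family, and add the offending vertices to $\mathcal X$. Let the length of the segment tend to infinity slowly enough to preserve the bounds on $\pi(\mathcal X)$ and $\mathbb P(\Omega^c)$. Since $f$ has Lipschitz constant $O(F)$, approximation gives all of (b).

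For (c) and (d), condition on the parameters and labels, and set the terms from large answers to zero. In (c), this changes the sums and their expectations by $o(N)$. By Hoeffding's inequality, a sum of at most $N$ independent terms of size $O(d^\eta)$ deviates by $Nd^{-1/4}$ with probability at most $2\exp(-c'sd^{1/2-2\eta})$, for some $c'>0$. This allows a union bound over $\exp(O(s\log d))$ sums. A net of mesh $1/d$ in each coordinate proves (c).

For (d), treat each entry of the blocks separately. A union bound over sign vectors gives
$$
\Big|\frac1N\sum_{i\sim j}M_{ij}z_iz'_j\Big|\le d^{-1/4}\|z\|_\infty\|z'\|_\infty\quad\text{for all }z,z'.
$$
Split unit vectors $z,z'$ at height $d^{2\eta}$, in the spirit of the Kahn–Szemerédi argument (Friedman et al., 1989). The two bounded parts contribute at most $d^{4\eta-1/4}$. Each remaining part has $L^1(\pi)$ norm at most $d^{-2\eta}$. By (11), terms involving such a part contribute $O(d^\eta(d^{-2\eta}+\lambda))$. Both bounds tend to zero. $\square$

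Call a set of $O(Nd^{-A})$ answers *negligible*. Examples are the large answers, and the answers touching a vertex set of mass $O(d^{-A})$. By Cauchy–Schwarz and (b), a negligible set $\mathcal E$ has $N^{-1}\sum_{e\in\mathcal E}F_e^2=O(d^{-A/2})$. Jensen's inequality and $\ell=O(d^{1/\epsilon})$ then give
$$
\sum_{e\in\mathcal E}F_e=o(K),\qquad\Big\|\Big(\frac1{d_v}\sum_{e\in\mathcal E\text{ at }v}F_e\Big)_v\Big\|=O(d^{-A/4})=O\Big(\frac1{\ell d}\Big). \tag{15}
$$

### A.3 Consistency

**Lemma A.3.** *Every sequence of outcomes in $\Omega$ has a subsequence along which, for every $\delta>0$,*
$$
\pi\{v:|\hat\theta_v-\theta_v|>\delta\}=O(d^{-A}).
$$

*Proof.* *Step 1: consistency up to a symmetry.* Since $L(\hat\theta)\ge L(\theta)$, Lemma A.2(c) shows that the Kullback–Leibler divergences between the true and fitted laws of the answers sum to $o(N)$.

Pass to a subsequence along which the $\pi$-weighted empirical laws of $(\mu_i,\hat\mu_i)$ and $(\nu_j,\hat\nu_j)$ converge weakly, to $\gamma_\mu$ and $\gamma_\nu$. Their first marginals are $Q_\mu$ and $Q_\nu$. The empirical law of $(\mu_i,\hat\mu_i,\nu_j,\hat\nu_j)$ over the edges converges to $\gamma_\mu\otimes\gamma_\nu$. This follows from (11) for product functions, and then from the Stone–Weierstrass theorem.

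The divergence is continuous, so it vanishes almost surely under this product law. By (A3b), there is $g\in\Gamma$ such that $\rho_v:=|\hat\theta_v-g\theta_v|$ satisfies $\|\rho\|\to0$. Moreover, $gS_\mu\subset\Theta_\mu$ and $gS_\nu\subset\Theta_\nu$.

*Step 2: a criterion for $g$ to act trivially.* Suppose there are feasible points $\theta'$ with
$$
\|\theta'-\theta\|\to0,\qquad L_{\mathcal T}(\hat\theta)\le L_{\mathcal T}(\theta')+o(K). \tag{16}
$$
Maximality of $\hat\theta$ gives $L_{\mathcal C}(\hat\theta)\ge L_{\mathcal C}(\theta')-o(K)$. Divide by $K$. Every worker has the same number of controls, so Cauchy–Schwarz lets us replace $\hat\theta$ by $g\theta$ and $\theta'$ by $\theta$. Lemma A.2(b) then yields
$$
\mathbb Ef(x;\mu,g\nu)\ge\mathbb Ef(x;\mu,\nu).
$$
Thus $p(\cdot|\mu,g\nu)=p(\cdot|\mu,\nu)$ almost surely. By (A3a) and continuity, $g$ fixes $S_\nu$ pointwise. By (A2) and (A3a), it then fixes $S_\mu$ pointwise as well.

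If $\omega>0$, then (16) holds with $\theta'=\theta$, by Lemma A.2(c). The case $\omega=0$ is settled in Step 4.

*Step 3: few vertices are far from $g\theta$.* Let $\mathcal B_\delta=\{v:\rho_v>\delta\}$. For a target $i\notin\mathcal X$, the estimate $\hat\mu_i$ maximizes
$$
z\mapsto d_i^{-1}\sum_{j\sim i}f(x_{ij};z,\hat\nu_j)
$$
over $\Theta_\mu$. Replacing $\hat\nu_j$ by $g\nu_j$ changes this function by $O((P\rho^2)_i^{1/2})$. By Lemma A.2(b), the new function equals a constant minus $J(\mu_i,z)$, up to a uniform $o(1)$, where
$$
J(\mu,z)=\mathbb E_\nu\,\mathrm{KL}\big(p(\cdot|\mu,\nu)\,\|\,p(\cdot|z,g\nu)\big).
$$
Comparison with the feasible point $g\mu_i$ gives
$$
J(\mu_i,\hat\mu_i)\le C(P\rho^2)_i^{1/2}+o(1).
$$

The analogous inequality holds for a worker $j\notin\mathcal X$. Its control answers add $(k/d_j)\mathbb E[f(x;\mu,z)|\nu_j]+o(1)$ to the objective. If $\omega=0$, this is $o(1)$. If $\omega>0$, its main term is maximal at $z=\nu_j$, which equals $g\nu_j$ by Step 2.

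The function $J$ is continuous on a compact set. By (A2) and (A3a), it vanishes only at $z=g\mu$. Also $P\rho^2\le\delta'^2+CP\mathbf 1_{\mathcal B_{\delta'}}$ for every $\delta'>0$. So for each $\delta>0$ there is $\delta'>0$ such that, eventually,
$$
v\in\mathcal B_\delta\setminus\mathcal X\quad\Longrightarrow\quad(P\mathbf 1_{\mathcal B_{\delta'}})_v>\delta' .
$$
Since $\pi(\mathcal B_{\delta'})\to0$, inequality (11) and Chebyshev's inequality give, eventually,
$$
\pi(\mathcal B_\delta)\le\pi(\mathcal X)+4\lambda^2\pi(\mathcal B_{\delta'})/\delta'^2 .
$$
Iterating $\lceil A/(2\epsilon)\rceil$ times shows that $\pi(\mathcal B_\delta)=O(d^{-A})$.

*Step 4: the case $\omega=0$.* Set $\theta'_v=g^{-1}\hat\theta_v$ outside $\mathcal B_\delta$, and $\theta'_v=\theta_v$ on $\mathcal B_\delta$. The map $g^{-1}$ is uniformly continuous on the parameter sets. So $\theta'$ is feasible for a small fixed $\delta$, and $\|\theta'-\theta\|\to0$.

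By (A2), $L_{\mathcal T}(\theta')$ and $L_{\mathcal T}(\hat\theta)$ differ only through answers touching $\mathcal B_\delta$. The difference is $o(K)$ by (15), so (16) holds. Thus $g\theta=\theta$ in both cases, and Step 3 proves the lemma. $\square$

### A.4 Stability

**Lemma A.4.** *There is a constant $C$ such that, for all sufficiently late designs in the sequence, on $\Omega$,*
$$
\|\hat\theta-\tilde\theta\|\le C\big(\|\Psi(\tilde\theta)\|+|\Phi(\tilde\theta)|+1/d\big).
$$

*Proof.* Put $\Delta=\hat\theta-\tilde\theta$. If the claim fails, there is a subsequence of designs and outcomes along which the sum in parentheses is $o(\|\Delta\|)$. We may assume that the conclusion of Lemma A.3 holds along it.

For small $\delta$, each $\hat\theta_v$ with $v\notin\mathcal B_\delta$ is interior, so $\Psi_v(\hat\theta)=0$. By (15), $\|\Psi(\hat\theta)\|=O(1/(\ell d))$. By (13), $|\Phi(\hat\theta)|=O(1/d)$. Hence
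$$
\|\Psi(\hat\theta)-\Psi(\tilde\theta)\|+|\Phi(\hat\theta)-\Phi(\tilde\theta)|=o(\|\Delta\|). \tag{17}
$$

*Step 1: linearization.* Let $\omega_v=\omega$ for workers and $\omega_v=0$ for targets. For $v,w$ on opposite sides, let $I_{vw}$ be the corresponding off-diagonal block of $I$ at their true parameters. We claim that, up to an error of norm $o(\|\Delta\|)$,
$$
\Psi_v(\hat\theta)-\Psi_v(\tilde\theta)=-(1+\omega_v)H_v\Delta_v-\sum_{w\text{ opposite }v}\pi_wI_{vw}\Delta_w . \tag{18}
$$

Fix $\delta>0$. The coordinates of $\Delta$ are bounded. So by (15), terms from a negligible set of answers can be dropped or restored at a cost of $o(\|\Delta\|)$. For an answer $e$ that does not touch $\mathcal X\cup\mathcal B_\delta$, we eventually have
$$
\nabla_vf_e(\hat\theta)-\nabla_vf_e(\tilde\theta)=\nabla^2_{vv}f_e\,\Delta_v+\nabla^2_{vw}f_e\,\Delta_w+O\big(\delta F_e(|\Delta_v|+|\Delta_w|)\big).
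$$
Here $w$ is the other end of $e$, and $\Delta_w=0$ for a control answer. The average of $F_e^2$ at $v\notin\mathcal X$ is bounded. By Cauchy–Schwarz, the remainders therefore contribute norm at most $C\delta\|\Delta\|$, with $C$ independent of $\delta$.

By Lemma A.2(b), the diagonal terms give $-(1+\omega_v)H_v\Delta_v$. By Lemma A.2(d), the off-diagonal terms give $-d_v^{-1}\sum_{w\sim v}I_{vw}\Delta_w$. Both statements hold up to $o(\|\Delta\|)$.

Finally, approximate the continuous kernel $I_{\mu\nu}$ uniformly within $\delta$ by a finite sum of product functions, and apply (11) to each product. This replaces the neighbor average by the $\pi$-average, at a cost of $(C\delta+o(1))\|\Delta\|$. Since $\delta$ is arbitrary, (18) follows.

*Step 2: $\Delta$ points along the symmetry.* Let $\bar\Delta=\Delta/\|\Delta\|$. By (17) and (18), $\bar\Delta$ is within $o(1)$ in norm of the vector obtained by evaluating, at the true parameters, the functions
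$$
\mu\mapsto-H_\mu(\mu)^{-1}\sum_j\pi_jI_{\mu\nu}(\mu,\nu_j)\bar\Delta_j,\qquad\nu\mapsto-\frac{H_\nu(\nu)^{-1}}{1+\omega}\sum_i\pi_iI_{\nu\mu}(\mu_i,\nu)\bar\Delta_i .
$$
These functions are uniformly bounded and equicontinuous on the supports. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to continuous functions $u$ and $w$. Lemma A.2(b) gives
$$
H_\mu u+\mathbb E_\nu[I_{\mu\nu}w]=0,\qquad(1+\omega)H_\nu w+\mathbb E_\mu[I_{\nu\mu}u]=0 .
$$
Take inner products with $u$ and $w$ respectively, take expectations, and add:
$$
\mathbb E\big(u^T\nabla_\mu f+w^T\nabla_\nu f\big)^2+\omega\,\mathbb E[w^TH_\nu w]=0 .
$$
By (A3c), $(u,w)=(Ut,Wt)$ for some $t$. Thus $\|\bar\Delta-Vt\|\to0$, and $t\ne0$ because $\|\bar\Delta\|=1$. If $q=0$, this is already a contradiction.

*Step 3: the controls exclude this direction.* Let $j(e)$ be the worker who gave answer $e$. We have
$$
\frac{\Phi(\hat\theta)-\Phi(\tilde\theta)}{\|\Delta\|}=\frac1K\sum_{\text{control }e}\Big(\int_0^1\nabla_\nu\phi_e(\tilde\theta+z\Delta)\,dz\Big)\bar\Delta_{j(e)} .
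$$
By Cauchy–Schwarz, replacing $\bar\Delta_j$ by $V_jt$ costs $O(\|\bar\Delta-Vt\|)$. Replacing each integral by $\nabla_\nu\phi_e(\theta)$ then costs $O(\|\hat\theta-\theta\|+\|\tilde\theta-\theta\|)$. Both costs tend to zero. By Lemma A.2(b), the expression tends to $-Gt\neq0$, which contradicts (17). $\square$

Lemmas A.1 and A.4 give $\mathbb E[\|\hat\theta-\tilde\theta\|^2\mathbf 1_\Omega]=O(d^{-2})$. The complement of $\Omega$ also contributes $O(d^{-2})$, because the parameter sets are bounded. Together with (14) and $1/n\le\pi_i/\epsilon$, this proves (8). $\square$
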